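# Polyhedral Approximations of the Semidefinite Cone with Polynomial-Size Semidefinite Formulations

Claude

*Autonomous unpublished manuscript*

Motivated by linear cuts for conic quadratic 0–1 programs with generalized upper bound (GUB) constraints, we study which convex sets are close to polytopes with small semidefinite formulations. We show that the cone of positive semidefinite matrices of order $n$ is approximated to accuracy $\epsilon$ by a rational polyhedral cone that has an exact semidefinite formulation of size polynomial in $n$ and $\log(1/\epsilon)$. Consequently, every closed bounded set with a semidefinite formulation of size $r$ is within a factor $1+\epsilon$ of a polytope with a formulation of size polynomial in $r$ and $\log(1/\epsilon)$. The bound does not depend on the data. We apply the result to conic quadratic knapsack sets with GUB constraints. We also obtain rational polytopes with polynomial-size semidefinite formulations whose constant-factor approximations require conic quadratic formulations of exponential size. The results concern the existence of formulations, not algorithms for generating them.

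*Key words:* programming: integer, nonlinear, semidefinite; extended formulations; polyhedral approximation

## 1. Introduction

We consider polyhedral relaxations of sets defined by conic constraints. Atamtürk et al. (2013) model a probabilistic knapsack constraint with GUB constraints by the set

$$X=\Big\{x\in\{0,1\}^N:\ \sum_{i\in N}a_ix_i+\omega\sqrt{\sum_{i\in N}d_ix_i^2}\le b,\quad \sum_{i\in Q_k}x_i\le 1\ \ \forall k\in K\Big\},$$

where the GUB-sets $Q_k$ partition $N$. They strengthen its continuous relaxation with extended cover inequalities. A general question lies behind such work: how strong can a finite family of linear cuts be, if the whole family must have a small conic description?

Let $\mathbb S^r$ denote the symmetric matrices of order $r$, and $\mathbb S^r_+$ the positive semidefinite ones. A *semidefinite formulation of size $r$* of a set $\mathcal C$ is a description

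$$\mathcal C=\{x:\ (x,Z)\in\mathcal L\text{ for some }Z\in\mathbb S^r_+\},$$

where $\mathcal L$ is a real affine subspace. Affine images and preimages do not increase the size, and sizes add under intersection. If $\mathcal L$ forces $Z$ to be diagonal, the formulation is linear. A conic quadratic formulation whose cones have total dimension $r$ can be written with $O(r)$ diagonal blocks of order at most two.

Cover inequalities for $X$ without GUB constraints are due to Atamtürk and Narayanan (2009). Qian et al. (2026) give a linear description of the hull of the associated epigraph with GUB constraints. For general conic quadratic constraints, Ben-Tal and Nemirovski (2001) approximate the second-order cone by a polyhedral cone with a linear formulation of size $O(n\log(1/\epsilon))$. Vielma et al. (2008) use this approximation in branch-and-bound. Braun et al. (2015) and Fawzi (2021) show that the semidefinite cone has no such approximation by small linear formulations.

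These lower bounds leave open whether a polyhedral approximation can have a small *semidefinite* formulation. The difficulty is that a projection of a semidefinite set is usually curved, and every curved part must be removed exactly. The standard constructions rely on special structure, such as perfect graphs (Grötschel et al. 1988) or cyclic symmetry (Fawzi et al. 2016). Barvinok (2012) approximates general convex bodies either by polytopes or by projections of spectrahedra. Gouveia et al. (2013) ask whether semidefinite formulations of polytopes can be much smaller than linear ones.

The contribution of this work is a semidefinite counterpart of the theorem of Ben-Tal and Nemirovski. We construct a rational polyhedral cone $\mathcal K$ with

$$\mathcal K\subseteq\mathbb S^n_+\qquad\text{and}\qquad Y+\epsilon\operatorname{tr}(Y)I\in\mathcal K\quad\forall\,Y\in\mathbb S^n_+,\tag{1}$$

that has a semidefinite formulation of size $(n+\log(1/\epsilon))^{O(1)}$. It follows that every closed bounded semidefinite relaxation can be replaced by a polytope, at a cost polynomial in its size and in the number of digits of accuracy. In particular, lower bounds for approximating semidefinite sets become lower bounds for polytopes with small semidefinite formulations.

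The paper is organized as follows. In §2 we develop certificates of nonnegativity. In §3 we build a polytope from exponentially many local models of a barrier function, and in §4 we show that it has a small formulation. In §5 we derive the consequences for general relaxations and for 0–1 programs. We conclude in §6.

## 2. Certificates of Nonnegativity

A *kernel* is a real function $F(v,w)$ on a product of two finite sets, called the rows and the columns. Operations on kernels are entrywise. The *psd rank* of $F$ is the least $r$ such that $F(v,w)=\operatorname{tr}(A_vB_w)$ with all $A_v,B_w\in\mathbb S^r_+$. It is subadditive under sums and submultiplicative under products. Moreover, the psd rank of $F^2$ is at most the rank of $F$ (Fawzi et al. 2015, §2).

Suppose that the rows are points, the columns are affine functions, and $w(v)=\operatorname{tr}(A_vB_w)$. Then the set

$$\{x:\ \exists Z\in\mathbb S^r_+\text{ with } w(x)=\operatorname{tr}(ZB_w)\ \ \forall w\}\tag{2}$$

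has a formulation of size $r$, contains all rows, and satisfies all inequalities $w(x)\ge0$. This is the easy direction of the factorization theorem of Gouveia et al. (2013).

In §§2–4 we fix $n$ and an integer $\nu\ge n$ that exceeds a sufficiently large absolute constant. We set

$$T=2^\nu,\quad \eta=T^{-10},\quad \lambda=T^{-12},\quad \theta=T^{-20},\quad D=\frac{n(n+1)}2,\quad \beta=\frac1{8(D+1)}.$$

A kernel is *low-rank* if its rank is $\nu^{O(1)}$, and *certified* if its psd rank is $\nu^{O(1)}$. The notation $\tilde O$ hides factors $\nu^{O(1)}$. All implied constants are absolute. Both classes of kernels are closed under sums of $\nu^{O(1)}$ terms and products of a bounded number of factors. Squares of low-rank kernels are certified, as are nonnegative functions of the row alone or of the column alone.

**Proposition 1.** *If $F$ has rank $r$ and $|F|\le\alpha$, then $r\alpha+F$ and $r\alpha-F$ have psd rank at most $2r$.*

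*Proof.* Choose $r$ columns that span a parallelepiped of maximum volume. By Cramer's rule, $F(v,w)=\sum_{i=1}^r s_i(v)t_i(w)$ with $|s_i|\le\alpha$ and $|t_i|\le1$. Now use

$$\alpha\pm s_it_i=\tfrac12(\alpha+s_i)(1\pm t_i)+\tfrac12(\alpha-s_i)(1\mp t_i).\qquad\square$$

### 2.1. Piecewise Linear Parabolas

The slack of the integer point $j$ of a parabola in the secant through $k$ and $k+1$ is $m(m-1)$, where $m=j-k$. It has a certificate of logarithmic size by the folding method of Ben-Tal and Nemirovski (2001). We need a certificate that consists almost entirely of a single square. We obtain one from the carry-free digit system of Avizienis (1961).

**Proposition 2.** *Let $p\ge1$, let the rows and columns be the integers $j,k\in[0,100^p)$, and let $m=j-k$. There is a kernel $\tau$ of rank $O(p)$, with $|\tau|\le2\cdot10^p$, such that $m(m-1)-(m-\tau)^2$ has psd rank $O(p^2)$.*

*Proof.* For $0\le l\le p$, let $\delta_l$ be the difference of the $l$th digits of $j$ and $k$ in base 100, so that $\delta_p=0$. Set $\kappa_0=0$. Set $\kappa_{l+1}=\operatorname{sgn}\delta_l$ if $|\delta_l|>50$, and $\kappa_{l+1}=0$ otherwise. Define

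$$z_l=\delta_l-100\kappa_{l+1}+\kappa_l,\qquad s_l=\operatorname{sgn}z_l,\qquad \tau=\sum_{l=0}^p10^ls_l.$$

Then $m=\sum_l100^lz_l$ and $|z_l|\le51$. Each $z_l$ depends on at most two digits of each of $j$ and $k$. This gives the stated rank and size of $\tau$.

Write $F\trianglerighteq F'$ if $F-F'$ is a sum of $O(p^2)$ nonnegative kernels, each depending on at most four digits of each of $j$ and $k$. Every such summand has bounded psd rank.

Expand $\tau m$. We have $s_lz_l=|z_l|$. For $i<l$ we have $s_lz_i\ge-51|z_l|$ and $s_iz_l\ge-|z_l|$. Since $1-\frac{51}{99}-\frac19\ge\frac13$, this gives

$$\tau m\ \trianglerighteq\ |z_0|+\tfrac13\sum_{l\ge1}1000^l|z_l|.$$

Using $z_l\le|z_l|$, and $s_is_l\le|z_l|$ for $i\le l$, we also obtain

$$\sum_{l\ge0}100^l|z_l|\ \trianglerighteq\ m,\qquad |z_0|+\tfrac{11}9\sum_{l\ge1}100^l|z_l|\ \trianglerighteq\ \tau^2.$$

As $\frac23\,1000^l\ge\frac{20}9\,100^l$ for $l\ge1$, it follows that

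$$m(m-1)-(m-\tau)^2=2\tau m-m-\tau^2\ \trianglerighteq\ 0.\qquad\square$$

**Example.** Let $j=10000$ and $k=9999$. The digit differences are $(-99,-99,1)$, and they are recoded as $z=(1,0,0)$. Thus $\tau=m=1$, and the certificate vanishes, as it must.

Let $\phi$ be the piecewise linear interpolant of $t^2$ on $\theta\mathbb Z$. It is convex, $0\le\phi(t)-t^2\le\theta^2/4$, and $|\gamma-2t|\le\theta$ for every $\gamma\in\partial\phi(t)$.

**Proposition 3.** *Let $\xi$ be a function of the row, and let $\upsilon$ and $\gamma\in\partial\phi(\upsilon)$ be functions of the column, with $|\xi|,|\gamma|\le T^2\eta$. Let $\Delta$ be a low-rank kernel. There is a low-rank kernel $e$ with $|e|=O(\eta T^{-4})$ such that*

$$\phi(\xi)-\phi(\upsilon)-\gamma(\xi-\upsilon)+\Delta^2+\Delta(2\xi-\gamma+e)\tag{3}$$

*is certified.*

*Proof.* The point $(\xi,\phi(\xi))$ is a convex combination of two consecutive points $(j\theta,j^2\theta^2)$. The supporting line $t\mapsto\phi(\upsilon)+\gamma(t-\upsilon)$ is a convex combination of two consecutive secants $t\mapsto(2k+1)\theta t-k(k+1)\theta^2$. Let $\mathbb E$ denote the average over the four pairs $(j,k)$ with the product weights, and let $m=j-k$. Then

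$$\phi(\xi)-\phi(\upsilon)-\gamma(\xi-\upsilon)=\theta^2\,\mathbb E\,m(m-1),\qquad 2\theta\,\mathbb E\,m=2\xi-\gamma+\theta.$$

After a common shift of $j$ and $k$, Proposition 2 applies with $100^p=O(T^{12})$. Put $e=\theta-2\theta\,\mathbb E\,\tau$. This kernel is low-rank, and $|e|=O(\theta T^6)=O(\eta T^{-4})$. Expression (3) equals

$$\mathbb E\Big[\big(\theta(m-\tau)+\Delta\big)^2+\theta^2\big(m(m-1)-(m-\tau)^2\big)\Big].$$

Each of the four weights is a nonnegative row function times a nonnegative column function. Hence the average is certified. $\square$

### 2.2. Absorbing Small Errors

Let $H_1,\dots,H_D$ be kernels of the form $\eta(j-k)$, where $j$ is an integer function of the row, $k$ is an integer function of the column, and $|j|,|k|\le T^{O(1)}$. Write $|H|^2=\sum_iH_i^2$. We call a kernel *negligible* if it equals

$$\sum_iF_iH_i+\sum_{i,l}F_{il}H_iH_l$$

with low-rank coefficients that satisfy $|F_i|\le\eta/T$ and $|F_{il}|\le1/T$. Such errors can be absorbed even where $H=0$. A related perturbation argument appears in Hrubeš (2020).

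**Proposition 4.** *(i) If $\alpha\eta+F$ and $\alpha\eta-F$ are certified, then so is $\alpha H_i^2+FH_i$. (ii) If $E$ is negligible, then $\beta^2|H|^2+E$ is certified.*

*Proof.* By Proposition 2, both $H_i(H_i+\eta)$ and $H_i(H_i-\eta)$ are certified. Part (i) follows from

$$2\eta(\alpha H_i^2+FH_i)=(\alpha\eta+F)H_i(H_i+\eta)+(\alpha\eta-F)H_i(H_i-\eta).$$

For (ii), Proposition 1 gives $\alpha=\tilde O(1/T)$ such that all $\alpha\eta\pm F_i$ and $\alpha\pm F_{il}$ are certified. Apply (i) to the linear terms. For the quadratic terms use

$$\tfrac\alpha2(H_i^2+H_l^2)+F_{il}H_iH_l=\tfrac14(\alpha+F_{il})(H_i+H_l)^2+\tfrac14(\alpha-F_{il})(H_i-H_l)^2.$$

Summing shows that $\alpha(D+1)|H|^2+E$ is certified. Finally, $\alpha(D+1)\le\beta^2$ for large $\nu$. $\square$

## 3. Construction of the Polytope

We identify $\mathbb S^n$ with $\mathbb R^D$ through the entries on and above the diagonal. The symbols $\langle\cdot,\cdot\rangle$, $|\cdot|$, $|\cdot|_\infty$ and $\nabla$ refer to these coordinates, and $\|\cdot\|$ is the operator norm. Define

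$$f(Y)=\operatorname{tr}Y^{-1}+|Y|^2$$

for $Y\succ0$, and $f(Y)=+\infty$ otherwise. The function $f-|\cdot|^2$ is convex. Our polytope will approximate the sublevel set $\{f\le T\}$.

### 3.1. Local Models

For $C\succ0$ and $Y=C+U\succ0$, two applications of the resolvent identity give

$$f(Y)=f(C)+\langle\nabla f(C),U\rangle+\operatorname{tr}(C^{-1}UY^{-1}UC^{-1})+|U|^2,\tag{4}$$

where $\langle\nabla f(C),U\rangle=-\operatorname{tr}(C^{-2}U)+2\langle C,U\rangle$.

If $f(C)\le3T$, the eigenvalues of $C$ lie in $[1/(3T),3T]$. If also $|Y-C|_\infty\le\eta$, then

$$Y\succ0,\qquad\|Y^{-1}-C^{-1}\|=\tilde O(T^2\eta),\qquad|f(Y)-f(C)|\le1.\tag{5}$$

We need a rational substitute for $C^{-1/2}$, which the trapezoidal rule provides (see Trefethen and Weideman 2014). Let $\delta=1/(10\nu)$ and

$$q(t)=\frac{2\delta}\pi\sum_{|k|\le1000\nu^2}\frac{\exp(k\delta)}{t+\exp(2k\delta)}=\frac{\delta}{\pi\sqrt t}\sum_{|k|\le1000\nu^2}\operatorname{sech}\big(k\delta-\tfrac12\ln t\big).$$

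By Poisson summation, $\delta/\pi$ times the last sum, taken over all integers $k$, is $1+O(\exp(-\pi^2/\delta))$. For $t\in[1/(3T),3T]$, truncation changes this by $O(\exp(-99\nu))$. After a small perturbation of the coefficients, we therefore have

$$q(t)=\sum_k\frac{w_k}{t+\zeta_k},\qquad\Big|q(t)^2-\frac1t\Big|\le T^{-10}\quad\text{on }[1/(3T),3T],$$

with $O(\nu^2)$ terms and positive rational $w_k,\zeta_k$.

Let $f(C)\le3T$, and put $E_C=C^{-1}-q(C)^2$. Then $\|E_C\|\le T^{-10}$ and $\|q(C)\|=O(T^{1/2})$. Define a linear map and a convex piecewise linear function by

$$A_CU=\big(q(C)UC^{-1},\,U\big)\in\mathbb R^{n^2}\times\mathbb R^D,$$

$$g_C(C+U)=f(C)+\langle\nabla f(C),U\rangle+\sum_{i=1}^{n^2+D}\phi\big((A_CU)_i\big)+\lambda|U|_\infty.$$

The squared entries of $A_CU$ sum to $\operatorname{tr}(C^{-1}Uq(C)^2UC^{-1})+|U|^2$. For $Y=C+U$ with $|U|_\infty\le\eta$, (5) gives $\|Y^{-1}-q(C)^2\|=\tilde O(T^{-8})$. Comparing with (4), we obtain

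$$\big|g_C(Y)-\lambda|U|_\infty-f(Y)\big|\le\tilde O(\eta^2T^{-6}+\theta^2)\le\epsilon_1:=\eta^2T^{-5}.\tag{6}$$

### 3.2. Combining the Models

We use $D+1$ diagonally shifted grids, a standard covering device (see, e.g., Chan 1998). For $s=0,\dots,D$, the *grid of color $s$* is $\eta\big(\mathbb Z^D+\frac s{D+1}\mathbf 1\big)$. A *center* is a grid point $C$ with $f(C)\le3T$. Its *patch* is the cube

$$\{Y:\ |Y-C|_\infty\le(\tfrac12-3\beta)\eta\}.$$

For every center, take the vertices of the graph of $g_C$ over its patch. Let $V$ be the finite set of all these rational points, each labeled by its center. Define

$$g(Y)=\min\{t:(Y,t)\in\operatorname{conv}V\},\qquad P=\{Y:g(Y)\le T\},$$

where the minimum of the empty set is $+\infty$. Then $g\le g_C$ on the patch of $C$.

On its domain, $g$ is the maximum of finitely many affine functions. Let $\mathcal W$ consist of those functions $\ell$ among them for which $\ell(Y^*)=g(Y^*)=T$ at some point $Y^*$.

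**Proposition 5.** *We have*

$$g\ge f-\epsilon_1\ \text{ everywhere},\qquad g\le f+\epsilon_1+\lambda(\tfrac12-4\beta)\eta\ \text{ on }\{f\le2T\}.\tag{7}$$

*The set $P$ is a rational polytope with $\{f\le T-1\}\subseteq P\subseteq\{f\le T+1\}$. Moreover, $P=\{Y:\ell(Y)\le T\ \ \forall\ell\in\mathcal W\}$.*

*Proof.* The first inequality in (7) follows from (6) and the convexity of $f$.

For the second, consider the midpoints between consecutive grid values in one coordinate. Over all colors, they form a progression with spacing $8\beta\eta$. Each coordinate of $Y$ is therefore at distance less than $4\beta\eta$ from the midpoints of at most one color. Some color is excluded by none of the $D$ coordinates, and it has a grid point $C$ with $|Y-C|_\infty\le(\frac12-4\beta)\eta$. If $f(Y)\le2T$, then $C$ is a center by (5), and (6) applies.

The set $P$ is a projection of $\operatorname{conv}V\cap\{t\le T\}$, so it is a rational polytope. The two inclusions follow from (7).

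Every point of $P$ satisfies $\ell\le T$ for all $\ell\in\mathcal W$. Now let $Y\notin P$. We have $g(I)<T$. Let $Y^*$ be the last point of $P$ on the segment from $I$ to $Y$. By (5) and (7), $g$ is finite, and hence continuous, near $Y^*$. Thus $g(Y^*)=T$. Some $\ell\in\mathcal W$ then has $\ell(Y^*)=T>\ell(I)$, and so $\ell(Y)>T$. $\square$

### 3.3. Locating a Supporting Inequality

The term $\lambda|U|_\infty$ raises each model above $g$ just outside its patch. This lets us compare every $\ell\in\mathcal W$ with a single model of each color.

**Proposition 6.** *For every $\ell\in\mathcal W$ and every color, there are a center $C'$ of that color and a point $Y'=C'+U'$ such that*

- *$|U'|_\infty\le(\frac12+\beta)\eta$,*
- *$Y'$ minimizes $g_{C'}-\ell$ over $\mathbb R^D$, and*
- *$g_{C'}(Y')\ge\ell(Y')$.*

*Proof.* Let $\ell(Y^*)=g(Y^*)=T$. Choose a grid point $C'$ of the given color with $|Y^*-C'|_\infty\le\eta/2$. Let $B$ be the Euclidean ball of radius $\beta\eta$ about $Y^*$. Since $f(Y^*)\le T+1$, (5) shows that $C'$ is a center and that $f\le2T$ on $B$.

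Put $\epsilon_2=\epsilon_1+\lambda\eta\le2\eta^2T^{-2}$ and $F=f-\ell$. By (6) and (7), we have $|g_{C'}-f|\le\epsilon_2$ and $F\ge-\epsilon_2$ on $B$, and also $F(Y^*)\le\epsilon_2$. For $Y$ on the boundary of $B$, strong convexity gives

$$F(Y)\ge2F\big(\tfrac12(Y+Y^*)\big)-F(Y^*)+\tfrac12\beta^2\eta^2\ge\tfrac12\beta^2\eta^2-3\epsilon_2.$$

Thus $g_{C'}-\ell$ is at least $\frac12\beta^2\eta^2-4\epsilon_2$ on the boundary and at most $2\epsilon_2$ at $Y^*$. Since $\beta^2\eta^2>12\epsilon_2$, this convex function has a global minimizer $Y'\in B$.

If $Y'$ lies in the patch of $C'$, then $g_{C'}(Y')\ge g(Y')\ge\ell(Y')$. Otherwise, (6), (7) and $\lambda\beta\eta\ge2\epsilon_1$ give

$$g_{C'}(Y')\ge f(Y')-\epsilon_1+\lambda(\tfrac12-3\beta)\eta\ge g(Y')\ge\ell(Y').\qquad\square$$

## 4. A Semidefinite Formulation of the Polytope

We now certify the inequalities $t\ge\ell(Y)$ on $V$. The certificate cannot test whether a point and an inequality belong to the same center, because there are exponentially many centers. Instead, we move the displacement between the two centers inside the square of Proposition 3. The gaps between the patches pay for the resulting error.

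**Proposition 7.** *The kernel $t-\ell(Y)$, with rows $(Y,t)\in V$ and columns $\ell\in\mathcal W$, is certified.*

*Proof.* There are $D+1$ colors, so it suffices to treat the rows of one color. A row determines a center $C$ and a point $Y=C+U$, with $|U|_\infty\le(\frac12-3\beta)\eta$ and $t=g_C(Y)$. A column determines $C'$ and $Y'=C'+U'$ by Proposition 6. Put

$$H=C-C',\qquad \xi=A_CU,\qquad \upsilon=A_{C'}U'.$$

The coordinates of $H$ have the form required in §2.2.

*Step 1: Expanding the slack.* Since $Y'$ minimizes $g_{C'}-\ell$,

$$\nabla\ell=\nabla f(C')+A_{C'}^\top\gamma+\lambda\mu,$$

where $\gamma_i\in\partial\phi(\upsilon_i)$, $\sum_i|\mu_i|\le1$ and $\langle\mu,U'\rangle=|U'|_\infty$. The vectors $\gamma$ and $\mu$ depend only on the column. All entries of $\xi$ and $\gamma$ are $\tilde O(T^{3/2}\eta)$, and hence at most $T^2\eta$ in absolute value. Define

$$L=\sum_i\big[\phi(\xi_i)-\phi(\upsilon_i)-\gamma_i(\xi_i-\upsilon_i)\big],\qquad \mathcal B=f(C)-f(C')-\langle\nabla f(C'),H\rangle.$$

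Substituting $Y-Y'=H+U-U'$ gives

$$\begin{aligned}t-\ell(Y)={}&\big[g_{C'}(Y')-\ell(Y')\big]+\lambda\big[|U|_\infty-\langle\mu,U\rangle\big]\\&+L+\mathcal B+\langle\nabla f(C)-\nabla f(C'),U\rangle\\&+\langle\gamma,(A_C-A_{C'})U-A_{C'}H\rangle-\lambda\langle\mu,H\rangle.\end{aligned}\tag{8}$$

The first bracket is a nonnegative function of the column. The second is certified, because it equals

$$\Big(1-\sum_i|\mu_i|\Big)|U|_\infty+\sum_i\mu_i^+(|U|_\infty-U_i)+\sum_i\mu_i^-(|U|_\infty+U_i).$$

*Step 2: Removing the main term.* Let

$$\Delta=\big(q(C)HC'^{-1},\ (1-\beta)H\big)\in\mathbb R^{n^2}\times\mathbb R^D.$$

Its entries are low-rank kernels. Applying Proposition 3 to each coordinate shows that

$$L+|\Delta|^2+\langle\Delta,2\xi-\gamma+e\rangle$$

is certified, where the entries of $e$ are low-rank and $O(\eta T^{-4})$. Subtract this from the last two lines of (8). It remains to certify

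$$\begin{aligned}R={}&\big[\mathcal B-|\Delta|^2\big]+\big[\langle\nabla f(C)-\nabla f(C'),U\rangle-2\langle\Delta,A_CU\rangle\big]\\&+\big[\langle\gamma,\Delta-A_{C'}H+(A_C-A_{C'})U\rangle\big]-\langle\Delta,e\rangle-\lambda\langle\mu,H\rangle.\end{aligned}\tag{9}$$

Write $\gamma=(\Gamma,\gamma')$ with $\Gamma\in\mathbb R^{n\times n}$ and $\gamma'\in\mathbb R^D$. Each bracket in (9) splits into two parts. One comes from $|Y|^2$ and the last $D$ coordinates. The other comes from $\operatorname{tr}Y^{-1}$ and the first $n^2$ coordinates.

*Step 3: The gaps between patches.* The parts coming from $|Y|^2$ sum to

$$\beta^2|H|^2+\beta\sum_{i=1}^D\big[(2-2\beta)H_i^2+(2U_i-\gamma'_i)H_i\big].\tag{10}$$

We have $|2U_i|\le(1-6\beta)\eta$ and $|\gamma'_i|\le2|U'_i|+\theta\le(1+4\beta)\eta$. Hence $(2-2\beta)\eta\pm(2U_i-\gamma'_i)$ is a nonnegative row function plus a nonnegative column function. By Proposition 4(i), every bracket in (10) is certified.

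By Proposition 4(ii), it now suffices to show that the rest of $R$ is negligible.

*Step 4: The remaining terms.* Put

$$G=C'^{-1}-C^{-1}=C^{-1}HC'^{-1},$$

$$J=q(C)-q(C')=-\sum_kw_k(C+\zeta_kI)^{-1}H(C'+\zeta_kI)^{-1}.$$

These formulas express $G$ and $J$ as linear functions of $H$. The coefficients are $\tilde O(T^2)$ for $G$. They are $\tilde O(T^{3/2})$ for $J$, because

$$\sum_kw_k\|(C+\zeta_kI)^{-1}\|\,\|(C'+\zeta_kI)^{-1}\|\le3T\,q\big(1/(3T)\big).$$

We evaluate the parts of (9) that come from $\operatorname{tr}Y^{-1}$. By (4), the first bracket contributes $\operatorname{tr}(C'^{-1}HE_CHC'^{-1})$.

For the second bracket, use $C'^{-2}-C^{-2}=C^{-1}G+GC^{-1}+G^2$ and $G=G^\top=C'^{-1}HC^{-1}$. Its contribution is

$$\operatorname{tr}\big((C'^{-2}-C^{-2})U\big)-2\operatorname{tr}\big(C'^{-1}Hq(C)^2UC^{-1}\big)=\operatorname{tr}(G^2U)+2\operatorname{tr}(C'^{-1}HE_CUC^{-1}).$$

The third bracket contributes

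$$\operatorname{tr}\Big(\Gamma^\top\big(JHC'^{-1}+JUC^{-1}-q(C')UG\big)\Big).$$

Table 1 lists all terms of $R$ outside (10). The bounds use $\|C^{-1}\|,\|C'^{-1}\|\le3T$, $\|E_C\|\le T^{-10}$, $\|U\|=\tilde O(\eta)$ and $\|\Gamma\|=\tilde O(T^2\eta)$.

**Table 1. The remaining terms as polynomials in $H$**

| Term | Degree in $H$ | Size of coefficients |
|---|---|---|
| $\operatorname{tr}(C'^{-1}HE_CHC'^{-1})$ | 2 | $\tilde O(T^{-8})$ |
| $\operatorname{tr}(G^2U)$ | 2 | $\tilde O(T^{-6})$ |
| $\operatorname{tr}(\Gamma^\top JHC'^{-1})$ | 2 | $\tilde O(T^{-11/2})$ |
| $2\operatorname{tr}(C'^{-1}HE_CUC^{-1})$ | 1 | $\tilde O(\eta T^{-8})$ |
| $\operatorname{tr}\big(\Gamma^\top(JUC^{-1}-q(C')UG)\big)$ | 1 | $\tilde O(\eta T^{-11/2})$ |
| $-\langle\Delta,e\rangle$ | 1 | $\tilde O(\eta T^{-5/2})$ |
| $-\lambda\langle\mu,H\rangle$ | 1 | $O(\eta T^{-2})$ |

Every coefficient is a sum of $\nu^{O(1)}$ products of a bounded number of factors. Each factor is a row function, a column function, or an entry of $e$. The coefficients are therefore low-rank, and for large $\nu$ the sum of the terms in Table 1 is negligible. $\square$

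**Theorem 1.** *For all $n\ge1$ and $0<\epsilon\le1/2$, there is a rational polyhedral cone $\mathcal K$ that satisfies (1) and has a semidefinite formulation of size $(n+\log(1/\epsilon))^{O(1)}$.*

*Proof.* Choose an admissible $\nu=O(n+\log(1/\epsilon))$ with $T-1\ge5n/\epsilon$. By Proposition 7 and (2), there is a convex set $\mathcal C\supseteq\operatorname{conv}V$, with a formulation of size $\nu^{O(1)}$, on which $t\ge\ell(Y)$ for all $\ell\in\mathcal W$. By Proposition 5,

$$P=\{Y:\ (Y,t)\in\mathcal C\text{ for some }t\le T\}.$$

Let $\mathcal K$ be the cone generated by $P$. Homogenizing the formulation of $P$ with one nonnegative variable gives a formulation of $\mathcal K$. The value zero of this variable contributes only the origin, since $P$ is bounded and nonempty.

We have $\mathcal K\subseteq\mathbb S^n_+$ because $f$ is finite on $P$. If $Y\succeq0$ and $\operatorname{tr}Y=1$, then $f(Y+\epsilon I)\le n/\epsilon+4n\le T-1$. Hence $Y+\epsilon I\in P$, and (1) follows by scaling. $\square$

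## 5. Polyhedral Relaxations

We first extend Theorem 1 to arbitrary formulations. We then apply it to 0–1 programs and compare it with linear and conic quadratic formulations.

### 5.1. General Semidefinite Relaxations

The following normalization removes all dependence on the data. Arguments of this kind are standard; see, e.g., Averkov et al. (2018).

**Proposition 8.** *Let $\mathcal C$ be closed and bounded, with at least two points. Suppose that it has a formulation of size $r$ with blocks of order at most $k$. Then $\mathcal C=\pi(\mathcal A\cap\mathbb S^{r'}_+)$, where $r'\le r$, $\pi$ is affine, and $\mathcal A$ is an affine space of block-diagonal matrices with blocks of order at most $k$. Moreover, $I\in\mathcal A$ and $\operatorname{tr}Z=r'$ for all $Z\in\mathcal A$.*

*Proof.* Take such a formulation of minimum size $r'$. Since $\mathcal C$ contains no line, $x$ is an affine function $\pi(Z)$ on $\mathcal L$, and $r'\ge1$. Let $\mathcal A$ be the projection of $\mathcal L$ onto the matrix variable, and let $S=\mathcal A\cap\mathbb S^{r'}_+$.

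The set $S$ contains a positive definite matrix. Otherwise its members have a common kernel, which splits along the blocks and can be deleted.

Suppose that $S$ has a nonzero recession direction $W\succeq0$. Then $\pi$ is constant along $W$. Let $\bar Z$ denote the compression of $Z$ to $\ker W$, taken block by block. If $Z\in\mathcal A$ and $\bar Z\succ0$, then $Z+tW\in S$ for large $t$, so $\pi(Z)\in\mathcal C$. Mixing with a positive definite point and using closedness gives the same conclusion when $\bar Z\succeq0$. The condition $\bar Z\succeq0$ thus defines a smaller formulation, a contradiction.

Hence $S$ is bounded, and $\log\det$ attains its maximum on $S$. A block-diagonal congruence moves the maximizer to $I$. Optimality then says that the trace is constant on $\mathcal A$. $\square$

**Theorem 2.** *Let $\mathcal C$ be a nonempty closed bounded set with a semidefinite formulation of size $r$, and let $0<\epsilon\le1/2$. There are a point $z\in\mathcal C$ and a polytope $P$ with*

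$$\mathcal C\subseteq P\subseteq z+(1+\epsilon)(\mathcal C-z),\tag{11}$$

*such that $P$ has a semidefinite formulation of size $(r+\log(1/\epsilon))^{O(1)}$.*

*Proof.* The case of a single point is trivial. Otherwise apply Proposition 8. Take $\mathcal K$ from Theorem 1, with order $r'$ and accuracy $\epsilon/r'$. Define

$$z=\pi(I),\qquad P=\{\pi(Z):\ Z\in\mathcal A,\ Z+\epsilon I\in\mathcal K\}.\tag{12}$$

This is a polyhedron with a formulation of the stated size. It contains $\mathcal C$ by (1). If $Z$ is as in (12), then $Z'=(Z+\epsilon I)/(1+\epsilon)$ lies in $\mathcal A\cap\mathbb S^{r'}_+$, and $\pi(Z)=z+(1+\epsilon)(\pi(Z')-z)$. This proves (11), and in particular $P$ is bounded. $\square$

Some power of $\log(1/\epsilon)$ is necessary. If $\mathcal C$ is a disk, any $P$ satisfying (11) has $\Omega(\epsilon^{-1/2})$ edges. A polygon with a formulation of size $r$ has at most $2^{r^{O(1)}}$ edges (Gouveia et al. 2013).

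### 5.2. Conic Quadratic Knapsack Constraints with GUBs

The logarithmic dependence on $\epsilon$ allows us to preserve the feasible 0–1 points exactly. We allow several constraints and correlated coefficients.

**Corollary 1.** *Let $X\ne\varnothing$ be the set of 0–1 points that satisfy GUB constraints and constraints of the form $a^\top x+\sqrt{x^\top\Sigma x}\le b$ with $\Sigma\succeq0$. Assume that the data are integers of total encoding length $\Lambda$. Let $\mathcal C\supseteq X$ be a closed subset of the continuous relaxation with a semidefinite formulation of size $r$. For $0<\epsilon\le1/2$, there is a polytope $P\supseteq\mathcal C$ with*

$$P\cap\mathbb Z^N=X,\qquad\max_{x\in P}c^\top x\le\max_{x\in\mathcal C}c^\top x+\epsilon\|c\|_1\quad\forall c\in\mathbb R^N,$$

*that has a semidefinite formulation of size $(r+\Lambda+\log(1/\epsilon))^{O(1)}$.*

*Proof.* Apply Theorem 2 with accuracy $\epsilon'\le\epsilon$, and intersect the result with the unit cube and the GUB constraints. Every point of $P$ is within $\epsilon'$ of $\mathcal C$ in the maximum norm. This gives the bound on the objective.

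Suppose that a 0–1 point violates a conic constraint. Then the integers $v=x^\top\Sigma x$ and $u=b-a^\top x$ satisfy $\sqrt v>u$. The violation is at least $1$ if $u<0$. Otherwise it equals $(v-u^2)/(\sqrt v+u)\ge1/(2\sqrt v)$. In both cases it is at least $2^{-O(\Lambda)}$.

The left-hand side of each constraint has Lipschitz constant $2^{O(\Lambda)}$. Hence $\epsilon'=\epsilon\,2^{-c_0\Lambda}$, for a large enough constant $c_0$, excludes every such point. $\square$

**Example.** Strengthen the continuous relaxation with a matrix $Y\succeq xx^\top$ whose diagonal is $x$. Require $Y_{ij}=0$ for distinct members of a GUB-set, and require $\operatorname{tr}(\Sigma Y)\le b^2-2b\,a^\top x+a^\top Ya$ for each conic constraint. Corollary 1 gives one finite family of linear cuts that defines $X$ and matches this semidefinite bound, up to $\epsilon\|c\|_1$, for all objectives. A single semidefinite constraint of polynomial order, with linear equations, imposes exactly this family.

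### 5.3. Comparison with Linear and Conic Quadratic Formulations

The formulations above cannot in general be replaced by conic quadratic ones, even approximately. We use the following result of Braun et al. (2015, Theorem 6). Let

$$\mathrm{COR}(n)=\operatorname{conv}\{xx^\top:x\in\{0,1\}^n\},$$

$$Q(n)=\{Y:\operatorname{tr}\big((2\operatorname{Diag}(u)-uu^\top)Y\big)\le1\ \ \forall u\in\{0,1\}^n\}.$$

For every fixed $\rho\ge1$, every linear formulation of a set between $\mathrm{COR}(n)$ and $\rho Q(n)$ has size $2^{\Omega(n)}$. Lower bounds for fixed block order were obtained for the cut polytope by Fawzi and Parrilo (2013).

**Corollary 2.** *There are rational polytopes $P_n\subseteq\mathbb S^n$, with the origin in their interiors, that have semidefinite formulations of size $n^{O(1)}$ and the following property. Fix $\rho\ge1$. If a closed set $\mathcal C$ with $P_n\subseteq\mathcal C\subseteq\rho P_n$ has a formulation of size $r$ with blocks of order at most $k$, then $k\log(rn)=\Omega(n)$. In particular, linear and conic quadratic formulations of $\mathcal C$ have size $2^{\Omega(n)}$.*

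*Proof.* Let $\delta=1/(n+1)$. Take $\mathcal K$ from Theorem 1, with order $n+1$ and accuracy $\delta/(2n+4)$. Define

$$M(Y)=\begin{pmatrix}1&\operatorname{diag}(Y)^\top\\\operatorname{diag}(Y)&Y\end{pmatrix},\qquad P_n=\{Y:\ |Y|_\infty\le1,\ M(Y)+\delta I\in\mathcal K\}.$$

By (1), and since $I\in\mathcal K$, the polytope $P_n$ contains every $Y$ with $|Y|_\infty\le1$ and $M(Y)+\frac\delta2I\succeq0$. It thus contains $\mathrm{COR}(n)$ and a neighborhood of the origin. Evaluating the quadratic form $M(Y)+\delta I$ at $(1,-u)$ shows that $P_n\subseteq2Q(n)$.

Now apply Proposition 8 to $\mathcal C$, and put $\epsilon=1/n^2$ and $\epsilon'=\epsilon/r'$. For each block, consider the cone generated by the matrices $vv^\top$, where $v$ ranges over an $\epsilon'/(2k)$-net of the unit sphere and over the vectors $e_i$ and $e_i\pm e_j$. We may assume $k\le r$, so this cone has $(rn)^{O(k)}$ generators.

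The cone satisfies (1) with accuracy $\epsilon'$. Indeed, if $v$ is a unit vector and $v'$ is its nearest net point, then $vv^\top-v'v'^\top+\epsilon'I$ is diagonally dominant and therefore lies in the cone.

Use the product of these cones in (12). We obtain a polytope $P$ that satisfies (11) and has a linear formulation of size $(rn)^{O(k)}$. Since $\mathcal C\subseteq2\rho Q(n)$ and $|z|_\infty\le\rho$, the left-hand side of each inequality defining $Q(n)$ is at most $2\rho(1+\epsilon)+\epsilon\rho n^2\le5\rho$ on $P$. Hence $\mathrm{COR}(n)\subseteq P\subseteq5\rho Q(n)$, and so $(rn)^{O(k)}\ge2^{\Omega(n)}$. $\square$

## 6. Conclusion

We have shown that every closed bounded set with a semidefinite formulation is approximated by a polytope whose formulation is larger only by a polynomial in the original size and in $\log(1/\epsilon)$. For conic quadratic 0–1 programs with GUB constraints and integer data, finite families of linear cuts with small semidefinite descriptions therefore reach the strength of semidefinite relaxations while defining the feasible set exactly. The exponential advantage of semidefinite over conic quadratic formulations is also attained by polytopes, and it survives approximation within any constant factor.

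Our formulations are obtained from a factorization with exponentially many columns, and we have not optimized the exponent in their size. A direction for further research is to generate them in polynomial time and to determine the best exponent.

## References

Atamtürk A, Muller LF, Pisinger D (2013) Separation and extension of cover inequalities for conic quadratic knapsack constraints with generalized upper bounds. *INFORMS J. Comput.* 25:420–431.

Atamtürk A, Narayanan V (2009) The submodular knapsack polytope. *Discrete Optim.* 6:333–344.

Averkov G, Kaibel V, Weltge S (2018) Maximum semidefinite and linear extension complexity of families of polytopes. *Math. Programming* 167:381–394.

Avizienis A (1961) Signed-digit number representations for fast parallel arithmetic. *IRE Trans. Electronic Comput.* EC-10:389–400.

Barvinok A (2012) Approximations of convex bodies by polytopes and by projections of spectrahedra. arXiv:1204.0471.

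Ben-Tal A, Nemirovski A (2001) On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26:193–205.

Braun G, Fiorini S, Pokutta S, Steurer D (2015) Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.* 40:756–772. Theorem numbers refer to arXiv:1204.0957.

Chan TM (1998) Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.* 20:359–373.

Fawzi H (2021) On polyhedral approximations of the positive semidefinite cone. *Math. Oper. Res.* 46:1479–1489.

Fawzi H, Gouveia J, Parrilo PA, Robinson RZ, Thomas RR (2015) Positive semidefinite rank. *Math. Programming* 153:133–177.

Fawzi H, Parrilo PA (2013) Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571.

Fawzi H, Saunderson J, Parrilo PA (2016) Sparse sums of squares on finite abelian groups and improved semidefinite lifts. *Math. Programming* 160:149–191.

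Gouveia J, Parrilo PA, Thomas RR (2013) Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38:248–264.

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin).

Hrubeš P (2020) On ε-sensitive monotone computations. *Comput. Complexity* 29:6.

Qian W, Li K, Chen W-K, Dai Y-H (2026) Polyhedral results for two classes of submodular sets with GUB constraints. arXiv:2601.18360.

Trefethen LN, Weideman JAC (2014) The exponentially convergent trapezoidal rule. *SIAM Rev.* 56:385–458.

Vielma JP, Ahmed S, Nemhauser GL (2008) A lifted linear programming branch-and-bound algorithm for mixed-integer conic quadratic programs. *INFORMS J. Comput.* 20:438–450.
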